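# The Quadratic Cost of Hiding Participation in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sajed and Sheffet (2019) showed that $\varepsilon$-differential privacy adds only $O(K\log(T)/\varepsilon)$ to the regret of a $K$-armed stochastic bandit. Their guarantee hides the reward of a user. We ask whether, at the same cost, one can hide that the user took part at all, and we show that one cannot. Under pure privacy, hiding participation forces an added regret of $\Omega(K^2/\varepsilon)$, and we give an algorithm that adds $O(K(K+\log T)/\varepsilon)$. We determine the minimax regret up to a logarithmic factor for all $K$, $T$ and $\varepsilon\le1$. In particular, explore-then-commit is nearly optimal for every $T\le K^{5/2}$. Under $(\varepsilon,\delta)$-privacy we show that the optimal added regret is $\Theta(K(\log^2K+\log(1/\delta))/\varepsilon)$ over a range of parameters, by extracting a private continual counter from any bandit algorithm of low regret.

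## 1 Introduction

In the *stochastic multi-armed bandit* (MAB) problem, a learner serves $T$ users one after another. It gives each user one of $K$ arms, observes a random reward, and tries to do almost as well as the best arm. The standard example is a clinical trial, where the treatments given to later patients reveal something about the outcomes of earlier ones.

Differential privacy (DP; Dwork et al., 2006) limits this leakage. The private UCB algorithm of Mishra and Thakurta (2015) used the tree mechanism for continual counting (Chan et al., 2010; Dwork et al., 2010) and paid its polylogarithmic overhead. Sajed and Sheffet (2019) removed the overhead with DP-SE, a private elimination algorithm whose regret is
$$O\Big(\sum_{b:\Delta_b>0}\frac{\log T}{\Delta_b}+\frac{K\log T}{\varepsilon}\Big),$$
where $\Delta_b$ is the gap of arm $b$. Their design also avoids the $K^2$ that results from running one private stopping rule per arm. The added term matches a lower bound of Shariff and Sheffet (2018). Later work refined the lower bounds (Azize and Basu, 2022) and found the asymptotic constant for Bernoulli rewards (Azize et al., 2025).

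All of these results compare two worlds in which the rewards of one user are *replaced*. A patient who is deciding whether to enroll faces a different comparison. If she declines, the next patient takes her place, and everyone after her moves up by one. We call privacy with respect to this change *edit privacy*. It has recently been studied for continual learning by Chan et al. (2026). Andersson et al. (2026) study it for continual counting, where they show that polylogarithmic error remains possible.

For bandits the distinction matters. Suppose there are two arms, odd-numbered users get reward $1$ from both, and even-numbered users get $0$ from both. DP-SE alternates between the arms, so it almost certainly keeps arm 1. If the first user declines, it almost certainly keeps arm 2. One might hope that a better schedule repairs this at little cost. We show that no algorithm does.

**Our Contribution and Organization.** After the preliminaries in Section 2, Section 3 treats pure edit privacy. We give an elimination algorithm with added regret $O(K(K+\log T)/\varepsilon)$. We then prove that the term $K^2/\varepsilon$ is necessary, already on instances whose means are $0$ or $1/2$. Up to a factor $O(\log T)$, the minimax regret is
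$$\min\Big\{T,\quad K^{1/3}T^{2/3}+\sqrt{KT/\varepsilon},\quad \sqrt{KT}+K^2/\varepsilon\Big\}.$$
For example, at $\varepsilon=1$ and $T=K^{5/2}$ it is $\Theta(T^{4/5})$, whereas DP-SE achieves $\tilde O(T^{7/10})$ under replacement.

Section 4 treats $(\varepsilon,\delta)$-edit privacy. There we achieve added regret
$$O\Big(\frac K\varepsilon\big(\log T+\log^2K+\log(1/\delta)\big)\Big),$$
using the tree mechanism to perturb the *positions* of the rewards that the algorithm reads. We prove that this added term is optimal for $\varepsilon\ge K^{-1/40}$ and $\exp(-K^{1/40})\le\delta\le\varepsilon/T$, at the horizons specified in Corollary 4.4. The proof is a reduction from the continual counting lower bound of Harrison and Leeman (2026). Section 5 lists open questions.

Several of our tools are borrowed. Absorbing a shift by hidden random boundaries is familiar from differentially oblivious algorithms and random binning (Chan et al., 2019, 2026). The joint elimination step in Algorithm 1 is an exponential mechanism (McSherry and Talwar, 2007) in the spirit of the $\ell_\infty$ mechanism of Steinke and Ullman (2016). Mixing with a uniform output to remove $\delta$ is folklore. Lemma 4.2 is a fingerprinting argument (Bun et al., 2014). Both it and Lemma 3.4 have close counterparts in the lower bounds of Luu (2026) for bandits under replacement. The main new steps are the shift arguments in Lemma 3.3 and Theorem 4.3.

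**Discussion.** Sajed and Sheffet removed two costs: a factor of $K$, and the overhead of the tree. Once participation is protected, the first is unavoidable under pure privacy, and the second under approximate privacy.

They also suggested that privacy favors algorithms which make few input-dependent choices. Our pure lower bound is a quantitative form of this idea. An edit-private algorithm can act on only about $\varepsilon n$ bits of information about *all* the arms that it pulls at most $n$ times. Naming one good arm takes $\log K$ bits, while deciding which arms to eliminate takes $K$ bits. So for a long range of horizons even elimination is too expensive.

## 2 Preliminaries

Throughout, $2\le K\le T$ and $0<\varepsilon\le1$. All hidden constants are universal, $C$ is a sufficiently large universal constant, and $K'=K-1$.

**Stochastic MAB.** The input is a queue $x=(x_1,x_2,\dots)$ of users, where $x_{u,b}\in[0,1]$ is the reward that user $u$ would get from arm $b$. At step $t\le T$ the algorithm picks an arm $a_t$ and sees $r_t=x_{t,a_t}$. Its output is the *transcript* $a=(a_1,\dots,a_T)$. A *run* of a transcript is a maximal interval of steps on which it is constant.

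In an *instance* $\nu=(\nu_1,\dots,\nu_K)$ the entries $x_{u,b}\sim\nu_b$ are independent. Arm $b$ has mean $\mu_b$ and gap $\Delta_b=\max_c\mu_c-\mu_b$. The *regret* is $\mathbb E\sum_t\Delta_{a_t}$, and the *worst-case regret* is its supremum over instances. Every algorithm has worst-case regret $\Omega(\sqrt{KT})$ (Auer et al., 2002). We write
$$\Psi=\min\big\{T,\ K^{1/3}T^{2/3}+\sqrt{KT/\varepsilon}\big\}.$$

**Edit Privacy.** Random variables $U,V$ are *$(\varepsilon,\delta)$-close* if $\Pr[U\in E]\le e^\varepsilon\Pr[V\in E]+\delta$ for every event $E$, and likewise with $U$ and $V$ exchanged. Closeness is preserved by randomized post-processing.

Let $x^{-u}$ be the queue $x$ with user $u$ deleted. An algorithm is *$(\varepsilon,\delta)$-edit-private* if its transcripts on $x$ and $x^{-u}$ are $(\varepsilon,\delta)$-close for all $x$ and $u$. We omit $\delta$ when it is $0$. This is the neighboring relation of Chan et al. (2026). Both transcripts have length $T$, so their length reveals nothing.

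Two queues that differ only in user $u$ have the same $x^{-u}$. Hence edit privacy implies $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP under replacement.

**Continual Counting.** Let $v_j$ denote the indicator vector of the coordinates $\ge j$. We use the following special case of Theorem 1 of Harrison and Leeman (2026).

**Fact 2.1.** *Let $0<\delta\le\min\{\varepsilon,1/4\}$ and $m\varepsilon\ge C$. Every mechanism that releases the prefix sums of $m$ bits, and is $(\varepsilon,\delta)$-DP with respect to flipping one bit, has on some input an expected $\ell_\infty$ error of*
$$\Omega\Big(\varepsilon^{-1}\log^{3/2}(m\varepsilon)\sqrt{\min\{\log(m\varepsilon),\log(\varepsilon/\delta)\}}\Big).$$

We also need a bounded version of the noise of the tree mechanism. Its construction is in Appendix A.

**Lemma 2.2.** *For $B\ge2$ and $0<\delta\le1/2$ there are an integer $P=O((\log^2B+\log(1/\delta))/\varepsilon)$ and a distribution $\omega$ on $\{-P,\dots,P\}^B$ such that:*

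1. *the set $\{z:\|z\|_\infty=P\}$ has probability at most $\delta$;*
2. *$\omega(z)\le e^\varepsilon\omega(z\pm v_j)$ for all $j$ and all $z$ with $\|z\|_\infty<P$.*

## 3 Pure Edit Privacy

The example in the introduction suggests pulling each arm in one contiguous block per epoch. A deletion then changes each block sum by at most $1$. However, it changes the sums of *all* later blocks.

Algorithm 1 handles this in two ways. For the epoch in which the deletion occurs, it makes all elimination decisions by a single exponential mechanism. For later epochs, it reads each block through a window whose position is hidden, so that a shift of the queue looks like a shift of the window.

---

**Algorithm 1: Padded Elimination.** Start with $S=\{1,\dots,K\}$. For epochs $i=1,2,\dots$, until $T$ pulls have been made:

1. Set $n_i=\lceil C(4^i\log T+2^i(K+\log T)/\varepsilon)\rceil$, $h_i=2^{-i-1}n_i$ and $\lambda_i=2^{-i-1}\varepsilon$.
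2. Draw a hidden offset $z\in\{-n_i,\dots,n_i\}$ with probability $\omega_i(z)\propto e^{-\lambda_i|z|}$.
3. For each $b\in S$ in turn, pull $b$ for a block of $3n_i$ steps. Let $s_b$ be the sum of the rewards in the *window* of positions $n_i+z+1,\dots,2n_i+z$ of this block.
4. Set $d_b=\max_{c\in S}s_c-s_b$. For nonempty $S'\subseteq S$, define
$$\ell(S')=\max\Big\{0,\ \max_{b\in S'}(d_b-h_i),\ \max_{b\in S\setminus S'}(h_i-d_b)\Big\}.$$
5. With probability $T^{-2}$, draw a nonempty $S'\subseteq S$ uniformly. Otherwise draw it with probability proportional to $e^{-\varepsilon\ell(S')/8}$. Set $S\gets S'$.

---

**Theorem 3.1.** *Algorithm 1 is $\varepsilon$-edit-private.*

*Proof.* The transcript is a function of the sequence of sets chosen in Step 5. Fix such a sequence. It determines the position of every block, and its probability is a product with one factor per completed epoch. We compare these factors on $x$ and on $x^{-u}$.

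An epoch that ends before step $u$ has the same factor in both cases.

In the epoch containing step $u$, for each fixed $z$, every window exchanges at most one user. So each $s_b$ changes by at most $1$, and each $d_b$ and $\ell(S')$ by at most $2$. The factor changes by a ratio of at most $e^{\varepsilon/2}$.

Now let epoch $i$ start after step $u$. Let $q_z$ be the probability that the exponential mechanism picks the prescribed set when the sums are taken from $x$ at offset $z$. This makes sense also for $z=n_i+1$. Offset $z$ in $x^{-u}$ selects the same users as offset $z+1$ in $x$. With $\gamma=T^{-2}/(2^{|S|}-1)$, the two factors are therefore
$$p=\gamma+(1-T^{-2})\sum_{|z|\le n_i}\omega_i(z)q_z,\qquad p'=\gamma+(1-T^{-2})\sum_{|z|\le n_i}\omega_i(z)q_{z+1}.$$
Since $\lambda_in_i\ge C(K+\log T)/2$, we have
$$\omega_i(\pm n_i)\le2\lambda_ie^{-\lambda_in_i}\le\lambda_i\gamma.$$
Adjacent weights are within a ratio of $e^{\lambda_i}$, so $p'\le\gamma+e^{\lambda_i}(p-\gamma)+\lambda_i\gamma\le e^{\lambda_i}p$. Symmetrically, $p\le e^{\lambda_i}p'$.

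The total privacy loss is at most $\varepsilon/2+\sum_i\lambda_i\le\varepsilon$. ∎

**Theorem 3.2.** *The regret of Algorithm 1 is*
$$O\Big(\sum_{b:\Delta_b>0}\frac{\log T}{\Delta_b}+\frac{K(K+\log T)}\varepsilon\Big).$$
*The same bound holds with $\sqrt{KT\log T}$ in place of the sum.*

*Proof.* Call epoch $i$ *good* if

- (i) $|s_b-n_i\mu_b|\le h_i/8$ for all $b\in S$, and
- (ii) every arm with $d_b<h_i/2$ is kept, and every arm with $d_b>3h_i/2$ is dropped.

By Hoeffding's inequality, (i) fails with probability $O(T^{-2})$. Condition (ii) holds whenever $\ell(S')\le h_i/2$. The nonempty set $\{b:d_b\le h_i\}$ has loss $0$, so (ii) fails with probability at most $T^{-2}+2^Ke^{-\varepsilon h_i/16}=O(T^{-2})$. Thus the event that some completed epoch is not good contributes $O(1)$ to the regret.

Suppose all completed epochs are good. An optimal arm always has $d_b\le h_i/4$, so it is never dropped. An arm with $\Delta_b\ge2^{-i}$ has $d_b\ge7h_i/4$ in epoch $i$, so it is dropped. Hence a suboptimal arm $b$ is pulled only in epochs with $2^i\le2/\Delta_b$. Summing over these epochs, it costs
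$$\Delta_b\sum_i3n_i=O\Big(\frac{\log T}{\Delta_b}+\frac{K+\log T}\varepsilon\Big).$$
For the last claim, note that the arms with $\Delta_b\le\sqrt{K\log(T)/T}$ together cost at most $\sqrt{KT\log T}$. ∎

### 3.1 Lower Bounds for Pure Edit Privacy

Under replacement, changing $n$ rewards of each of $K$ arms takes $Kn$ changes to the input. Under edits it takes only $n$, because one deletion pushes a new reward into every run at once. The next lemma shows that this holds for every schedule, however adaptive or random.

**Lemma 3.3.** *Fix an $\varepsilon$-edit-private algorithm, a transcript $a$ and an integer $n\ge1$. If instances $\nu,\nu'$ agree on every arm that has a run longer than $n$ in $a$, then $\Pr_\nu[a]\le e^{\varepsilon n}\Pr_{\nu'}[a]$.*

*Proof.* Let $\pi(r)$ be the probability that the algorithm plays $a$ when the rewards it receives are $r_1,\dots,r_T$. Then $\Pr_\nu[a]=\mathbb E\,\pi(r)$, where the $r_t\sim\nu_{a_t}$ are independent.

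Say that $r'$ is a *shift* of $r$ if $r'_t=r_{t+1}$ whenever $a_t=a_{t+1}$. In that case the assignments $x_{t,a_t}=r_t$ and $x_{t+1,a_t}=r'_t$ do not conflict, so they extend to a queue $x$. The probability of $a$ is $\pi(r)$ on $x$ and $\pi(r')$ on $x^{-1}$. Hence $\pi(r)\le e^\varepsilon\pi(r')$.

For each run, of arm $b$ and length $l$, draw independent values $w_1,\dots,w_l\sim\nu_b$ and $w_{l+1},\dots,w_{l+n}\sim\nu'_b$. For $0\le k\le n$, let $r^{(k)}$ be the reward sequence that shows $w_{k+1},\dots,w_{k+l}$ on this run. Each $r^{(k+1)}$ is a shift of $r^{(k)}$, so
$$\pi(r^{(0)})\le e^{\varepsilon n}\pi(r^{(n)}).$$
The sequence $r^{(0)}$ is distributed according to $\nu$. The sequence $r^{(n)}$ is distributed according to $\nu'$, because every run has $l\le n$ or $\nu_b=\nu'_b$. Taking expectations proves the lemma. ∎

Next we show that an arm which is tied for best must be pulled often. Let
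$$g(n)=\max\{1,\min\{\sqrt n,\varepsilon n\}\}.$$
Given integers $n\ge1$ and $T_0\le T$, call an arm *light* if it is pulled at most $n$ times in the first $T_0$ steps.

**Lemma 3.4.** *Let $0\le\delta\le\varepsilon/T$. Consider an $(\varepsilon,\delta)$-edit-private algorithm with worst-case regret $R$, and suppose that*
$$n+704\,R\,g(n)\le T_0\le T.\tag{1}$$
*On a Bernoulli instance whose means are all at most $1/2$, each arm of mean $1/2$ is light with probability at most $1/4$.*

*Proof.* Let $b$ be such an arm and let $E$ be the event that it is light. Let $f(p)=\Pr[E]$ when the mean of $b$ is changed to $p$. We bound $f'$ on $[1/2,3/4]$ in two ways.

First, differentiating the likelihood of the history gives, for every $p\in(0,1)$,
$$p(1-p)f'(p)=\mathbb E\Big[\mathbf 1_E\sum_{t\le T_0:\,a_t=b}(r_t-p)\Big].\tag{2}$$
On $E$, the sum equals the same martingale stopped at the $n$-th pull of $b$, whose second moment is at most $np(1-p)$. So $|f'(p)|\le3\sqrt n$ on $[1/2,3/4]$.

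Second, differentiating one entry of the queue at a time gives
$$f'(p)=\sum_{t\le T_0}\big(\Pr[E\mid x_{t,b}=1]-\Pr[E\mid x_{t,b}=0]\big).$$
The entry $x_{t,b}$ is not read unless $a_t=b$, so in the $t$-th term we may replace $E$ by $E_t=E\cap\{a_t=b\}$. The smaller of the two conditional probabilities is then at most $\Pr[E_t]$. By privacy under replacement, the term has absolute value at most
$$(e^{2\varepsilon}-1)\Pr[E_t]+(1+e^\varepsilon)\delta\le7\varepsilon\Pr[E_t]+4\delta.$$
Since $\sum_t\Pr[E_t]\le n$, we get $|f'(p)|\le11\varepsilon n$.

Together, $|f'|\le11g(n)$. Put $\eta=1/(88g(n))$. If $f(1/2)>1/4$, then $f(1/2+\eta)>1/8$. When $b$ has mean $1/2+\eta$, every other arm has gap at least $\eta$. The regret then exceeds $\eta(T_0-n)/8\ge R$, a contradiction. ∎

The two lemmas are in tension. Low regret requires the light arms to be mostly the bad ones, but the transcript can say little about which light arms are bad.

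**Theorem 3.5.** *Consider an $\varepsilon$-edit-private algorithm with worst-case regret $R$. Let $n\le K'/(128\varepsilon)$ be a positive integer with $n+704Rg(n)\le T$. Then the regret is at least $Kn/16$ on some Bernoulli instance with means in $\{0,1/2\}$.*

*In particular, if $K>128$, $T\ge K/\varepsilon$ and $R\le T/(6K)$, then the regret on some such instance is $\Omega(K^2/\varepsilon)$.*

*Proof.* Take $T_0=T$. Give arm $K$ mean $1/2$, and give the other $K'$ arms independent uniform means in $\{0,1/2\}$. Among these $K'$ arms, let $L$ be the set of light arms. Let $L_0$ and $L_1$ count the arms of $L$ with mean $0$ and $1/2$, respectively. Lemma 3.4 gives $\mathbb E L_1\le K'/8$.

Condition on the transcript, which determines $L$, and on the means outside $L$. By Lemma 3.3, each assignment of means to $L$ has posterior probability at most $e^{\varepsilon n}2^{-|L|}$. Therefore
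$$\mathbb E\,e^{(L_0-L_1)/8}\le e^{\varepsilon n}\cosh(1/8)^{K'}\le e^{\varepsilon n+K'/128}\le e^{K'/64}.$$
Jensen's inequality gives $\mathbb E[L_0-L_1]\le K'/8$, so $\mathbb E L_0\le K'/4$.

In expectation $K'/2$ arms have mean $0$, so in expectation at least $K'/4$ of them are not light. Each of these costs at least $n/2$. The average regret is thus at least $K'n/8\ge Kn/16$.

For the last claim take $n=\lfloor K'/(128\varepsilon)\rfloor\ge1$. Then $g(n)\le K/128$, and $n+704Rg(n)\le T/128+11T/12\le T$. ∎

On the same instances DP-SE has regret $O(K\log(T)/\varepsilon)$. So the term $K^2/\varepsilon$ in Theorem 3.2 is necessary, and it is due to hiding participation. The other added term, $K\log(T)/\varepsilon$, is already necessary under replacement (Shariff and Sheffet, 2018).

**Minimax Regret.** The following choice of $n$ serves both here and in Section 4.

**Lemma 3.6.** *Let $R$ be the worst-case regret of any algorithm, and let $n=\lceil512R/K\rceil$. Then $R=\Theta(Kn)$. Moreover, either $R=\Omega(\Psi)$ or $n+704Rg(n)\le T$.*

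*Proof.* The first claim holds because $R=\Omega(\sqrt{KT})=\Omega(K)$. Suppose that $n+704Rg(n)>T$, so that $T=O(Rg(n))$. If $g(n)=1$, then $R=\Omega(T)$. Otherwise both $T=O(R\sqrt{R/K})$ and $T=O(\varepsilon R^2/K)$. These give $R=\Omega(K^{1/3}T^{2/3})$ and $R=\Omega(\sqrt{KT/\varepsilon})$. ∎

**Theorem 3.7.** *Let $\Phi=\min\{\Psi,\sqrt{KT}+K^2/\varepsilon\}$. The minimax regret under $\varepsilon$-edit privacy is $\Omega(\Phi)$ and $O(\Phi\log T)$. It is $\Theta(K^2/\varepsilon)$ whenever $\log T\le K$ and $\sqrt{KT\log T}\le K^2/\varepsilon\le\Psi$.*

*Proof.* For the lower bound, take $n$ from Lemma 3.6. We may assume that $n+704Rg(n)\le T$. If $n\le K'/(128\varepsilon)$, then Theorem 3.5 gives $R\ge Kn/16\ge32R$, which is impossible. So $n>K'/(128\varepsilon)$ and $R=\Omega(K^2/\varepsilon)$. Combined with $R=\Omega(\sqrt{KT})$, this gives $R=\Omega(\Phi)$.

For the upper bound, consider explore-then-commit. Pull each arm for one block of $m$ steps, obtaining sums $s_b$. Then commit to an arm drawn with probability proportional to $e^{\varepsilon s_b/2}$. A deletion changes each sum by at most $1$, so this algorithm is $\varepsilon$-edit-private.

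By Hoeffding's inequality and the utility bound of the exponential mechanism, the chosen arm has expected gap $O(\sqrt{\log(K)/m}+\log(K)/(\varepsilon m))$. Exploration costs at most $Km$. The choice
$$m=\Big\lceil(T/K)^{2/3}\log^{1/3}K+\sqrt{T\log(K)/(K\varepsilon)}\Big\rceil,$$
together with the trivial bound $T$, gives regret $O(\Psi\sqrt{\log K})$. Taking the better of this algorithm and Algorithm 1 gives both upper bounds. ∎

**Discussion.** For $T\le K^{5/2}$ we have $\Psi\le2K^2/\varepsilon$. At all these horizons, no algorithm improves on explore-then-commit by more than a factor $O(\sqrt{\log K})$, even at $\varepsilon=1$.

Also, Lemma 3.3 deletes only the first user, and the bound $|f'|\le3\sqrt n$ in Lemma 3.4 does not use privacy. Hence the lower bound $\Omega(\min\{K^2/\varepsilon,K^{1/3}T^{2/3}\})$ holds even if the first user is the only one to be protected. Ignoring her reward does not help.

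## 4 Approximate Edit Privacy

When $\delta>0$, the window may lie at the edge of its block with a small probability, and we no longer need to make all eliminations jointly. Instead we give every block its own offset. A deletion is then absorbed by moving the offsets of all later blocks by one. This is exactly the change that the noise of a continual counter hides.

---

**Algorithm 2: Elimination with Tree Offsets.** Take $P$ and $\omega$ from Lemma 2.2 with parameters $B=K\lceil\log_2T\rceil$, $\varepsilon/2$ and $\delta$. Draw a hidden vector $z\sim\omega$. Start with $S=\{1,\dots,K\}$. For epochs $i=1,2,\dots$, until $T$ pulls have been made:

1. Set $n_i=\lceil C(4^i+2^i/\varepsilon)\log T\rceil$ and $h_i=2^{-i-1}n_i$.
2. For each $b\in S$ in turn, pull $b$ for a block of $n_i+2P$ steps. If this is the $j$-th block overall, let $s_b$ be the sum of the rewards at its positions $P+z_j+1,\dots,P+z_j+n_i$.
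3. Set $\tilde s_b=s_b+\mathrm{Lap}(2/\varepsilon)$, independently for each $b\in S$. Keep the arms with $\max_{c\in S}\tilde s_c-\tilde s_b\le h_i$.

---

**Theorem 4.1.** *For $0<\delta\le1/2$, Algorithm 2 is $(\varepsilon,\delta)$-edit-private and has regret*
$$O\Big(\sum_{b:\Delta_b>0}\frac{\log T}{\Delta_b}+\frac K\varepsilon\big(\log T+\log^2K+\log(1/\delta)\big)\Big).$$
*The same bound holds with $\sqrt{KT\log T}$ in place of the sum.*

*Proof.* Since $n_i\ge2^i$, at most $B$ blocks are started. Fix $u\le T$, as later deletions have no effect. Let $q(\sigma\mid x,z)$ be the probability of a sequence $\sigma$ of surviving sets, given the queue and the offsets. The sequence $\sigma$ determines the index $j$ of the block that contains step $u$.

Compare $(x,z)$ with $(x^{-u},z-v_{j+1})$, where $\|z\|_\infty<P$. Every window other than the $j$-th contains the same users in both cases, and the $j$-th sum changes by at most $1$. By the Laplace mechanism and Lemma 2.2,
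$$\omega(z)\,q(\sigma\mid x,z)\le e^{\varepsilon}\,\omega(z-v_{j+1})\,q(\sigma\mid x^{-u},z-v_{j+1}).$$
Sum this over $z$ with $\|z\|_\infty<P$, and then over the sequences $\sigma$ in a given event. The omitted offsets have total probability at most $\delta$. The reverse inequality follows in the same way with $z+v_{j+1}$. This proves privacy.

For the regret, all Laplace variables of epoch $i$ have absolute value at most $h_i/4$, except with probability $O(T^{-2})$. This gives condition (ii) in the proof of Theorem 3.2, and the rest of that proof applies. The padding costs arm $b$ at most $2P\Delta_b\log_2(2/\Delta_b)=O(P)$. Finally, $\log^2B=O(\log^2K+\log T)$. ∎

### 4.1 Lower Bounds for Approximate Edit Privacy

We now show that every algorithm of low regret contains hidden offsets of this kind. Its transcript must be correlated with the rewards of its light arms. By searching for this correlation at nearby positions, an observer who knows the queue can estimate how far the queue has shifted, at many different times. The errors of these estimates form the noise of a private continual counter.

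**Lemma 4.2.** *Assume the hypotheses of Lemma 3.4, and let $n\ge512R/K$. There is a prior on Bernoulli instances under which*
$$F=\sum_{\substack{t\le T_0:\ a_t\ne K,\\ a_t\text{ is light}}}(\mu_{a_t}-r_t)$$
*has expectation at least $K/8$.*

*Proof.* Let $\phi(p)=\min\{8p-2,1\}$ on $[1/4,1/2]$. Give arm $K$ mean $1/2$. Draw the other means independently with density $\phi(p)/(Ap(1-p))$, where $A$ is the normalizing constant. Since $\int\phi=3/16$ and $p(1-p)\ge3/16$, we have $A\le1$.

Let $f_b(p)$ be the probability that $b$ is light given $\mu_b=p$. By (2) and integration by parts,
$$A\cdot\mathbb E F=-\sum_{b<K}\int_{1/4}^{1/2}\phi f_b'=\sum_{b<K}\Big(8\int_{1/4}^{3/8}f_b-f_b(1/2)\Big).$$
Lemma 3.4 gives $f_b(1/2)\le1/4$. On $[9/32,3/8]$ the prior density is at least $1$ and the gap is at least $1/8$, so
$$R\ge\frac n8\sum_{b<K}\int_{9/32}^{3/8}(1-f_b).$$
Hence $A\cdot\mathbb E F\ge3K'/4-64R/n-K'/4\ge K'/2-K/8\ge K/8$. ∎

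**Theorem 4.3.** *Let $\varepsilon\ge K^{-1/40}$ and $\exp(-K^{1/40})\le\delta\le\varepsilon/T$, and put $\Lambda=\log^2K+\log(1/\delta)$. Every $(\varepsilon,\delta)$-edit-private algorithm has worst-case regret $\Omega(\min\{\Psi,K\Lambda/\varepsilon\})$.*

*Proof.* If $K$ is bounded then so is $\Lambda/\varepsilon$, and the bound $R=\Omega(K)$ suffices. So let $K$ be large.

Take $n$ from Lemma 3.6. We may assume that (1) holds with $T_0=\lceil n+704Rg(n)\rceil$, and we must show that $n=\Omega(\Lambda/\varepsilon)$. We may therefore also assume that $n\le\Lambda/\varepsilon\le2K^{1/20}$. Then $T_0=O(Kn^{3/2})$, so $T_0\le K^{11/10}/80$. Also $T_0=\Omega(K)$.

Draw the means $\mu$ from the prior of Lemma 4.2. Below, $a$ denotes the first $T_0$ steps of the transcript, and runs are runs of this prefix.

*Step 1: Scores.* Split the first $T_0$ steps into $M=\lfloor K^{1/4}\rfloor$ consecutive segments, each of length at most $2T_0/M$. Call a run *usable* if it lies inside one segment and its arm is light and different from $K$.

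To each usable run, of arm $b$ and length $l\le n$, attach a string $(w_k)_{k\in\mathbb Z}$. Its entries $w_1,\dots,w_l$ are the rewards observed in the run. All its other entries are fresh independent $\mathrm{Bernoulli}(\mu_b)$ variables. Define the score of segment $j$ at offset $s$ as
$$F_j(s)=\sum_{\substack{\text{usable runs}\\ \text{in segment }j}}\ \sum_{k=1}^{l}(\mu_b-w_{k+s}).$$
Put $h=K/(40M)$. Let $J$ be the set of segments $j$ such that $F_j(s)\ge h$ for some $|s|\le n$. For $j\in J$, let $Z_j$ be the least such $s$.

*Step 2: $J$ is often large.* Fewer than $M$ runs cross a segment boundary. So Lemma 4.2 gives
$$\mathbb E\sum_jF_j(0)\ge K/8-Mn\ge K/10.$$
On the other hand, $\sum_jF_j(0)\le Mh+2T_0|J|/M$. With $\rho=K^{-1/10}$, it follows that $\mathbb E|J|\ge3KM/(80T_0)\ge3\rho M$. Since $|J|\le M$,
$$\Pr[\,|J|\ge\rho M\,]\ge2\rho.\tag{3}$$

*Step 3: A deletion shifts the strings.* Fix $i\le M$. Let $w^{(i)}$ be obtained from the family of strings $w$ by replacing $w_k$ with $w_{k-1}$ in every string of every segment $j\ge i$. We claim that
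$$(\mu,a,w)\ \text{ and }\ (\mu,a,w^{(i)})\ \text{ are $(\varepsilon,\delta)$-close.}\tag{4}$$

Let $u$ be the first step of segment $i$. Draw $\mu$ and a queue $x$, and run the algorithm either on $x$ or on $x^{-u}$. By edit privacy, the two resulting triples $(\mu,x,a)$ are $(\varepsilon,\delta)$-close.

Post-process a triple as follows. For a usable run of arm $b$ at steps $t+1,\dots,t+l$, set $w_k=x_{t+k,b}$ for $1\le k\le l$. If the run lies in a segment $j\ge i$, do the same for $k=l+1$. Draw all other entries afresh, and discard $x$.

To identify the resulting laws, note that given $\mu$, $a$ and the entries read in the first $T_0$ steps, the unread entries of $x$ are still independent Bernoulli variables. Also, no entry of $x$ is copied twice.

- Suppose the algorithm ran on $x$. Then it observed $w_1,\dots,w_l$. The extra entry $x_{t+l+1,b}$ was not read, because the run is maximal. So the result has the law of $(\mu,a,w)$.
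- Suppose it ran on $x^{-u}$, which has the same law as $x$ given $\mu$. In segments $j<i$ it observed $w_1,\dots,w_l$. In segments $j\ge i$ it observed $w_2,\dots,w_{l+1}$. There the entry $w_1=x_{t+1,b}$ was not read, because user $t+1$ either is the deleted user or received arm $a_t\ne b$. So the result has the law of $(\mu,a,w^{(i)})$.

This proves (4).

*Step 4: The offsets are shifted too.* Passing from $w$ to $w^{(i)}$ replaces $F_j(s)$ by $F_j(s-1)$ for all $j\ge i$. This turns $(J,Z)$ into $(J,Z+v_i)$, with $v_i$ restricted to $J$, unless $F_j(n)\ge h$ or $F_j(-n-1)\ge h$ for some $j$.

These two scores involve only fresh entries, because usable runs have length at most $n$. By Hoeffding's inequality, the exception has probability at most
$$2M\exp\Big(-\frac{K^2}{1600MT_0}\Big)\le2Me^{-\sqrt K}\le\delta.$$
Combined with (4), this shows that $(J,Z)$ and $(J,Z+v_i)$ are $(\varepsilon,4\delta)$-close for every $i$.

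*Step 5: Fixing $J$.* For each possible value $J_0$ of $J$, let $\delta_i(J_0)$ be the least number such that, conditionally on $J=J_0$, the vectors $Z$ and $Z+v_i$ are $(\varepsilon,\delta_i(J_0))$-close.

The two pairs in Step 4 have the same first component. Choosing a worst event for each value of $J$, once for each of the two directions, gives $\mathbb E\,\delta_i(J)\le8\delta$. By (3), some $J_0$ of size $m\ge\rho M\ge K^{1/8}$ satisfies
$$\sum_{i\le M}\delta_i(J_0)\le4M\delta/\rho\le\sqrt\delta,$$
where the last inequality uses $\delta\le1/K$.

Let $W\in\{-n,\dots,n\}^m$ have the law of $Z$ given $J=J_0$, with its coordinates renumbered in order. Then $W$ and $W+v_j$ are $(\varepsilon,\sqrt\delta)$-close for every $j\le m$.

*Step 6: Two bounds on $n$.* Adding $W$ to the prefix sums of $m$ bits is an $(\varepsilon,\sqrt\delta)$-DP mechanism whose $\ell_\infty$ error is at most $n$. Both $m\varepsilon$ and $\varepsilon/\sqrt\delta$ are at least $K^{1/10}$. Fact 2.1 therefore gives
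$$n=\Omega(\log^2(K)/\varepsilon).$$

Moreover, $\Pr[W_1\le s]\le e^\varepsilon\Pr[W_1\le s-1]+\sqrt\delta$ for every $s$. Iterating from $s=-n$ to $s=n$ gives $1\le(2n+1)e^{2n\varepsilon}\sqrt\delta$. Since $2n+1\le K^{1/4}\le\delta^{-1/4}$, we obtain
$$n\ge\log(1/\delta)/(8\varepsilon).$$
Together, the two bounds give $n=\Omega(\Lambda/\varepsilon)$. ∎

In the range of Theorem 4.3 we have $\log T\le\log(1/\delta)$, so Theorems 4.1 and 4.3 match.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, if $\sqrt{KT\log T}\le K\Lambda/\varepsilon\le\Psi$, then the minimax regret under $(\varepsilon,\delta)$-edit privacy is*
$$\Theta\Big(\frac K\varepsilon\big(\log^2K+\log(1/\delta)\big)\Big).$$

**Discussion.** For example, let $K$ be large and take $\varepsilon=K^{-1/40}$, $T=\lceil K\varepsilon^{-3/2}\rceil$ and $\delta=T^{-2}$. The minimax regret is then $\Theta(K\log^2(T)/\varepsilon)$. Under replacement, DP-SE achieves $O(K\log(T)/\varepsilon)$ with $\delta=0$. So its single logarithm cannot be kept while hiding participation, even after relaxing to approximate privacy.

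## 5 Future Directions

Two gaps remain. Theorem 3.7 is tight up to constants in the stated range, but only up to $O(\log T)$ elsewhere. Theorem 4.3 does not cover very small $\varepsilon$ or $\delta$, so we do not know the whole transition between the approximate and the pure bounds. We made no attempt to optimize the exponent $1/40$.

Our lower bounds concern the standard protocol, in which every arriving user is served and the whole transcript is visible. A learner that may secretly skip or reorder users, or whose timing is only coarsely observed, is outside this model. It would be useful to know the least such freedom that restores the added regret $O(K\log(T)/\varepsilon)$.

## References

J. D. Andersson, A. Chaturvedi, M. Henzinger, and R. Safavi. Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

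A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. arXiv:2209.02570, 2022.

A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. In *ICALP*, 2010.

T.-H. H. Chan, K.-M. Chung, B. Maggs, and E. Shi. Foundations of differentially oblivious algorithms. In *SODA*, 2019.

T.-H. H. Chan, E. Shi, M. Zhao, and M. Zhou. Continual learning with participation privacy: An auditable buffering-aggregation recipe. arXiv:2607.07209, 2026.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

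C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, version of November 2026.

C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592, 2026.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

N. Mishra and A. Thakurta. (Nearly) optimal differentially private stochastic multi-arm bandits. In *UAI*, 2015.

T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. In *ICML*, 2019. arXiv:1905.09383.

R. Shariff and O. Sheffet. Differentially private contextual linear bandits. In *NeurIPS*, 2018.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

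## A Missing Proofs

*Proof of Lemma 2.2.* Let $H=1+\lceil\log_2B\rceil$. Give each dyadic interval of $\{1,\dots,2^{H-1}\}$ an independent integer $\xi$ with $\Pr[\xi=k]\propto e^{-\lambda|k|}$, where $\lambda=\varepsilon/(2H)$. For $j\le B$, let $Y_j$ be the sum of these integers over the $H$ intervals that contain $j$. Let $\omega_0$ be the law of $Y$.

A suffix is a disjoint union of at most $H$ dyadic intervals. Hence $\omega_0(z)\le e^{\varepsilon/2}\omega_0(z\pm v_j)$ for all $z$ and $j$.

We have $\mathbb E e^{\lambda|\xi|/2}=\tanh(\lambda/2)/\tanh(\lambda/4)\le2$. With $P_0=\lceil8H^2/\varepsilon\rceil$, Markov's inequality and a union bound give
$$\Pr[\|Y\|_\infty>P_0]\le2^{H-1}\cdot2^He^{-2H}\le1/2.$$

Set $P=P_0+\lceil(2/\varepsilon)\log(2/\delta)\rceil$. On $\{z:\|z\|_\infty\le P\}$, define
$$\omega(z)\propto\omega_0(z)\exp\Big(-\frac\varepsilon2\max\{0,\|z\|_\infty-P_0\}\Big).$$
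The normalizing sum is at least $1/2$, so the set $\{\|z\|_\infty=P\}$ has probability at most $2e^{-\varepsilon(P-P_0)/2}\le\delta$. This is the first property.

If $\|z\|_\infty<P$, then $z\pm v_j$ is in the support of $\omega$. Each of the two factors defining $\omega$ changes by a ratio of at most $e^{\varepsilon/2}$, which gives the second property. ∎
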